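\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[right=1.2in,left=1.2in,top=.8in,bottom=.8in]{geometry}
\usepackage[explicit]{titlesec}
\titleformat{\section}{\normalfont\large\bfseries}{\thesection}{1em}{#1.}
\titleformat{\subsection}[runin]{\normalfont\normalsize\bfseries}{\thesubsection}{1em}{#1.}
\titleformat{\subsubsection}[runin]{\normalfont\normalsize\itshape}{\thesubsubsection}{1em}{#1.}
\usepackage{lmodern}

\newcommand{\T}{{\mathrm T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pto}{\stackrel{P}{\to}}
\newcommand{\dto}{\stackrel{D}{\to}}
\newcommand{\Pb}{\mathcal{P}_b}
\newcommand{\Pbar}{\overline{\mathcal{P}}_b}
\newcommand{\FI}{\tilde{\mathcal{I}}}
\newcommand{\AI}{\mathcal{I}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
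\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\title{\bfseries\large LINKED FACTOR ANALYSIS:\\ A CORRECTION AND A SHORT PROOF OF THE LIMIT THEOREMS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\footnotesize
Linked Factor Analysis (LINFA) fits a Gaussian model with $q$ factors to data sets that record overlapping subsets of the variables. The main theorems of \citet{vinci} assert that its maximum likelihood estimator is consistent and asymptotically normal when the subsets are $q$-linked. We show that these theorems are false as stated, and we give a short proof of corrected versions with the same conclusions. The conclusions hold for almost every loading matrix if ``$q$-linked'' is replaced by ``$(q+1)$-linked.'' Under $q$-linkage itself, they hold for every loading matrix in general position if one subset has more than $2q$ variables. Normality also requires the true parameter to avoid the bounds of the parameter space. One lemma of linear algebra yields both identifiability results, and a polarization identity turns identifiability into invertibility of the augmented information matrix. The only probabilistic input is the central limit theorem for sample covariance matrices.
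\end{abstract}

\section{Introduction}
Factor analysis explains the dependence among $d$ observed variables through a smaller number $q$ of latent ones. In the centered Gaussian model, an observation has distribution $N(0,\Sigma)$ with
\begin{equation}\label{eq:cov}
\Sigma=\Lambda\Lambda^\T+\Psi,
\end{equation}
for a loading matrix $\Lambda\in\mathbb{R}^{d\times q}$ and a positive diagonal matrix $\Psi$. At best, $\Sigma$ determines $\Lambda$ up to a \emph{rotation} $\Lambda\mapsto\Lambda R$, where $R$ is any orthogonal matrix. By Theorem~5.1 of \citet{ar}, it does so when $d\ge 2q+1$ and every $q$ rows of $\Lambda$ are linearly independent. \citet{btb} proved that it does so for almost every $\Lambda$ when $(d-q)^2>d+q$. Given identifiability and a rank condition, the large-sample theory of maximum likelihood is classical \citep{ar,shapiro}.

Less is known when only some principal blocks of $\Sigma$ are observable. \citet{by} recover a low-rank positive semidefinite matrix from overlapping blocks, which corresponds to $\Psi=0$. \citet{apm} prove identifiability of the factor model in the file-matching problem. \citet{vinci} treats an arbitrary family of blocks under the name \emph{Linked Factor Analysis} (LINFA). The two main theorems of that paper, Theorems~3.4 and~3.5, state that the maximum likelihood estimator (MLE) is consistent and asymptotically normal if $q<(d-1)/2$ and the blocks are connected through overlaps of at least $q$ variables. Both rest on its Lemma~3.1, whose proof starts from the assertion that the observed blocks determine $\Psi$.

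That assertion fails, and so do the two theorems, already for $q=1$ and $d=4$. The printed statements therefore cannot be proved. In this paper, we prove their conclusions, for the same estimator and with the same limiting covariance, assuming only that the true parameter is identifiable, that the limiting covariance is defined, and that the bounds of the parameter space are inactive. None of these three conditions can be dropped. We then derive the first two from linkage conditions on the blocks.

The proof has three steps. First, if two loading matrices fit the same blocks and their rows satisfy a common linear relation inside one block, then they differ by a rotation. This gives identifiability at once when a block is large, and by counting equations otherwise. The two complete-data results quoted above are not used; they come out as the case of a single block. Second, identifiability near the true parameter implies the rank condition, which therefore needs no proof of its own. Third, the MLE is a smooth function of the sample covariance matrices. This replaces the envelope bounds, the uniform law of large numbers, and the stochastic expansion of the Lagrangian in \citet{vinci}. Beyond linear algebra, calculus, and the central limit theorem, we use one outside result: projections of semialgebraic sets are semialgebraic.

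Several ideas are borrowed. Passing a rotation from block to block is the method of \citet{by} and \citet{vinci}. Proving generic identifiability by a dimension count follows \citet{btb}, and our row-by-row count resembles the sequential construction of orthogonal representations in \citet{lss}. The second step adapts the averaging technique of rigidity theory \citep{cw}, a subject connected to matrix completion by \citet{sc}. The third step is the classical minimum discrepancy argument \citep{ar,shapiro}, with the bordered information matrix of \citet{silvey} and \citet{jennrich}. To our knowledge, the counterexamples, Lemma~\ref{lem:link}, and parts (ii) and (iii) of Theorem~\ref{thm:link} for several blocks are new.

In Section~\ref{sec:model}, we fix the notation. In Section~\ref{sec:link}, we state the linkage results, and in Section~\ref{sec:stat}, the limit theorems. Section~\ref{sec:ex} contains the counterexamples, and Section~\ref{sec:concl} concludes. The proofs are in Appendix~\ref{app}.

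\section{The Linked Factor Analysis Model}\label{sec:model}

\subsection{Framework}
Let $1\le q<d$, and let $V_1,\ldots,V_K$ be nonempty sets with union $\{1,\ldots,d\}$. We write $\lambda_i^\T$ for the $i$-th row of $\Lambda$, and $\Lambda_U$ for the submatrix with rows in $U$. The parameter $\theta\in\mathbb{R}^{d(q+1)}$ lists the entries of $\Lambda$ and the diagonal of $\Psi$, and $\Sigma^{(k)}=\Sigma^{(k)}(\theta)$ is the $V_k\times V_k$ block of Equation~\eqref{eq:cov}. The $k$-th data set consists of $n_k$ vectors $X_r^{(k)}\sim N(0,\Sigma^{(k)}(\theta_0))$, where $\theta_0=(\Lambda_0,\Psi_0)$ is the true value. All observations are independent.

Put $S^{(k)}=n_k^{-1}\sum_r X_r^{(k)}X_r^{(k)\T}$. Let $s$ and $\sigma(\theta)$ be the vectors obtained by stacking ${\rm vec}\,S^{(k)}$ and ${\rm vec}\,\Sigma^{(k)}(\theta)$, respectively, over $k$. Rotations are removed by the constraint $g(\theta)=0$, where
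\[
g(\theta)=\big([\Lambda^\T\Psi^{-1}\Lambda]_{ij}\big)_{1\le i<j\le q}.
\]
This leaves $\kappa=d(q+1)-q(q-1)/2$ free parameters. For $q=1$ there is no constraint.

\subsection{Information matrices}
For positive weights $w=(w_1,\ldots,w_K)$, let $W(\theta,w)$ be block diagonal with blocks $\frac12 w_k(\Sigma^{(k)})^{-1}\otimes(\Sigma^{(k)})^{-1}$. Let $p=(p_1,\ldots,p_K)$ be the limiting sample proportions, and abbreviate $J=\sigma'(\theta_0)$, $G=g'(\theta_0)$, and $W=W(\theta_0,p)$. The Fisher information per observation and its augmented version are
\begin{equation}\label{eq:info}
\FI=J^\T WJ,\qquad
\AI=\begin{bmatrix}\FI&G^\T\\ G&0\end{bmatrix}.
\end{equation}
When $\AI$ is invertible, let $A$ be the leading $d(q+1)\times d(q+1)$ block of $\AI^{-1}$, and set
\begin{equation}\label{eq:omega}
\Omega=A\FI A^\T.
\end{equation}
This is the limiting covariance in Theorem~3.5 of \citet{vinci}. Explicitly, $\FI=\sum_k p_k\FI_k$, where, with $P$ denoting $\Sigma^{(k)}(\theta_0)^{-1}$ padded with zeros to size $d\times d$,
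\begin{gather*}
\FI_k(\Lambda_{ih},\Lambda_{jl})=P_{ij}(\Lambda_0^\T P\Lambda_0)_{hl}+(P\Lambda_0)_{il}(P\Lambda_0)_{jh},\\
\FI_k(\Lambda_{ih},\Psi_{jj})=P_{ij}(P\Lambda_0)_{jh},\qquad
\FI_k(\Psi_{ii},\Psi_{jj})=\tfrac12P_{ij}^2.
\end{gather*}
The first two formulas correct Equations~(3.24) and~(3.26) of that paper. Our proofs use only Equation~\eqref{eq:info}.

\section{Maximum Likelihood Estimation}

\subsection{Linkage condition}\label{sec:link}
Following \citet{vinci}, we call $V_1,\ldots,V_K$ \emph{$m$-linked} if the graph on $\{1,\ldots,K\}$ that joins $k$ and $l$ when $|V_k\cap V_l|\ge m$ is connected. A loading matrix is in \emph{general position} if every $q$ of its rows are linearly independent.

\begin{definition}[\sc Identification]
A matrix $\tilde\Lambda\in\mathbb{R}^{d\times q}$ matches $\Lambda$ if $\tilde\lambda_i^\T\tilde\lambda_j=\lambda_i^\T\lambda_j$ for all $i\ne j$ that lie in a common set $V_k$. The matrix $\Lambda$ is identified if every matrix that matches it is a rotation of it. It is stably identified if all matrices in some neighborhood of $\Lambda$ are identified.
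\end{definition}

If $\Lambda$ is identified and $\sigma(\tilde\Lambda,\tilde\Psi)=\sigma(\Lambda,\Psi)$, then $\tilde\Lambda$ is a rotation of $\Lambda$, and comparing variances gives $\tilde\Psi=\Psi$. All our criteria for identification come from the following lemma:

\begin{lemma}[\sc Common linear relation]\label{lem:link}
Let the sets be $q$-linked, let $\Lambda$ be in general position, and let $\tilde\Lambda$ match $\Lambda$. If the rows of the $|V_k|\times 2q$ matrix $[\Lambda_{V_k},\tilde\Lambda_{V_k}]$ are linearly dependent for some $k$, then $\tilde\Lambda$ is a rotation of $\Lambda$.
\end{lemma}

To apply Lemma~\ref{lem:link} to small blocks, we count observed entries one row at a time. Define
\begin{equation}\label{eq:N}
m_i=\max_{k:\,i\in V_k}|V_k\cap\{1,\ldots,i\}|,\qquad N=\sum_{i=1}^d m_i.
\end{equation}
The number $N$ depends on the numbering of the variables. It is at most the number $M$ of entries $\Sigma_{ij}$, $j\le i$, that occur in some block, and $N=M$ when the sets are intervals.

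\begin{theorem}[\sc Linkage condition]\label{thm:link}
Let $V_1,\ldots,V_K$ be $q$-linked.
\begin{enumerate}
\item[(i)] If $|V_k|\ge 2q+1$ for some $k$, then every $\Lambda$ in general position is stably identified.
\item[(ii)] If $N>\kappa$ for some numbering of the variables, then Lebesgue almost every $\Lambda\in\mathbb{R}^{d\times q}$ is stably identified.
\item[(iii)] The hypothesis of (ii) holds if the sets are $(q+1)$-linked and $q<(d-1)/2$.
\end{enumerate}
\end{theorem}

Stable identification is preserved by rotations. Thus, in (ii), a matrix drawn from any density and then rotated to satisfy $g=0$ is stably identified with probability one. For $K=1$, the inequality $N>\kappa$ reads $(d-q)^2>d+q$, so (ii) contains the result of \citet{btb}. It also covers the designs in Figures~1 and~2A of \citet{vinci}, whose blocks are too small for (i). There $(q,N,\kappa)$ equals $(3,37,33)$ and $(2,38,35)$, respectively.

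\subsection{Statistical properties of the LINFA MLE}\label{sec:stat}
We first state the limit theorems for an arbitrary family of sets, and then combine them with Theorem~\ref{thm:link}.

\subsubsection{Assumptions}
For $b\in(0,1)$, let $\Pb$ be the set of parameters for which $\Lambda^\T\Psi^{-1}\Lambda$ is diagonal with positive, strictly decreasing diagonal entries, $\Lambda_{jj}>0$ for $j\le q$, and
\begin{equation}\label{eq:bounds}
\min_i\Psi_{ii}\ge b,\qquad \Vert\Lambda\Vert_F^2+\max_i\Psi_{ii}\le b^{-1}.
\end{equation}
Its closure $\Pbar$ is compact. We use the following assumptions:
\begin{enumerate}
\item[] \textbf{A1*}: The only $\theta\in\Pbar$ with $\sigma(\theta)=\sigma(\theta_0)$ is $\theta_0$.
\item[] \textbf{A2}: Each $n_k$ is $np_k$ rounded to the nearest integer, where $p_k>0$ and $\sum_kp_k=1$.
\item[] \textbf{A3}: $\theta_0\in\Pb$.
\item[] \textbf{A4}: The estimator $\hat\theta$ maximizes the likelihood over $\Pbar$.
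\end{enumerate}
Assumptions A2--A4 are those of \citet{vinci}, except that we maximize over the closure so that a maximizer always exists. By continuity, any maximizer over $\Pb$ satisfies A4. Assumption A1* replaces the original assumption A1, which asks that the sets be $q$-linked and that $q<(d-1)/2$. If A1* fails, then the data have the same distribution at two points of $\Pbar$, and no estimator is consistent at both.

\begin{lemma}[\sc Identification and information]\label{lem:info}
If $\theta_0\in\Pb$ and $\Lambda_0$ is stably identified, then A1* holds and $\AI$ is invertible.
\end{lemma}

\subsubsection{Consistency and asymptotic normality}
The next two results are the corrected forms of Theorems~3.4 and~3.5 of \citet{vinci}.

\begin{theorem}[\sc Consistency]\label{thm:cons}
Under A1* and A2--A4, $\hat\theta\pto\theta_0$ as $n\to\infty$.
\end{theorem}

\begin{theorem}[\sc Asymptotic normality]\label{thm:norm}
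Assume A1* and A2--A4, and let $\AI$ be invertible, so that $\Omega$ in Equation~\eqref{eq:omega} is defined. Then
\begin{equation}\label{eq:clt}
\sqrt n(\hat\theta-\theta_0)\dto N(0,\Omega)
\end{equation}
if and only if both inequalities in Equation~\eqref{eq:bounds} are strict at $\theta_0$. In that case, the maximizer over $\Pbar$ is unique and lies in $\Pb$ with probability tending to one.
\end{theorem}

The inequalities can always be made strict by decreasing $b$. Together with Lemma~\ref{lem:info}, the two theorems give the following corollary, which also repairs the uniqueness statement in Theorem~3.1 of \citet{vinci}:

\begin{corollary}\label{cor:main}
Assume A2--A4, with strict inequalities in Equation~\eqref{eq:bounds} at $\theta_0$. If $\Lambda_0$ is stably identified, then $\hat\theta$ is consistent and satisfies Equation~\eqref{eq:clt}. Moreover, with probability tending to one, the maximizers of the likelihood over all $(\Lambda,\Psi)$ are exactly the rotations $(\hat\Lambda R,\hat\Psi)$, so the MLE of $\Sigma$ is unique. In particular, these conclusions hold
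\begin{enumerate}
\item[(a)] for every $\Lambda_0$ in general position, if the sets are $q$-linked and $\max_k|V_k|\ge2q+1$;
\item[(b)] for every $\Lambda_0$ outside a rotation-invariant null set, if the sets are $q$-linked and $N>\kappa$, as is the case when they are $(q+1)$-linked and $q<(d-1)/2$.
\end{enumerate}
\end{corollary}

\section{Counterexamples}\label{sec:ex}

\subsection{Linkage is not sufficient}
Take $q=1$, $d=4$, and the sets $\{1,2\}$, $\{2,3\}$, $\{3,4\}$. The original assumption A1 holds. For $t$ near $1$, put
\[
\Lambda=(t,\,t^{-1},\,t,\,t^{-1})^\T,\qquad
\Psi={\rm diag}(2-t^2,\,2-t^{-2},\,2-t^2,\,2-t^{-2}).
\]
These parameters lie in $\mathcal{P}_{1/10}$, with strict inequalities in Equation~\eqref{eq:bounds}. Every block has variances $2$ and covariance $1$, so the distribution of the data does not depend on $t$. However, $\Sigma_{13}=t^2$. No estimator of $\theta$, or even of $\Sigma$, is consistent at two such values of $t$. This refutes Lemma~3.1 and Theorems~3.4 and~3.5 of \citet{vinci}.

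\subsection{The count cannot be substantially lowered}
If $M<\kappa$, then $Jv=0$ and $Gv=0$ amount to at most $M+q(q-1)/2<d(q+1)$ linear equations. They have a solution $v\ne0$, so $\AI$ is singular at every $\theta_0\in\Pb$ and $\Omega$ is undefined. For any $q$ and $d$, the $q$-linked sets $V_k=\{k,\ldots,k+q\}$, $1\le k\le d-q$, have $M=\kappa-q$. More generally, for $q$-linked intervals, Equation~\eqref{eq:clt} holds generically if $M>\kappa$ and nowhere if $M<\kappa$.

\subsection{Some loading matrices must be excluded}
Take any sets $V_1,\ldots,V_K$. Let the first $q$ rows of $\Lambda_0$ form ${\rm diag}(q,q-1,\ldots,1)$, let the other rows vanish, and let $\Psi_0=I_d$. For small $b$, a small change in $\Lambda_{11}^2$ can be offset by a change in $\Psi_{11}$ without leaving $\Pb$ or altering $\Sigma$. Hence no condition on the sets alone gives consistency on all of $\Pb$.

\subsection{Linkage is not necessary}
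Take $q=2$, $d=6$, and all fifteen pairs as the sets. They are not $2$-linked. Matching is nevertheless the same relation as for the single set $\{1,\ldots,6\}$, so every $\Lambda_0$ in general position is stably identified by Theorem~\ref{thm:link}(i). By Corollary~\ref{cor:main}, the MLE of $\Sigma$ is then unique with probability tending to one. This refutes the ``only if'' part of Theorem~3.1 of \citet{vinci}.

\section{Conclusions}\label{sec:concl}
Overlaps of $q$ variables carry a rotation from one block to the next, but they need not separate $\Psi$ from $\Lambda\Lambda^\T$. For almost every loading matrix, one large block or one additional variable in each overlap achieves the separation, and the limit theorems for the LINFA MLE follow.

Our criteria do not classify the $q$-linked designs in which all sets have at most $2q$ elements and $N\le\kappa\le M$ for every numbering. Theorems~\ref{thm:cons} and~\ref{thm:norm} apply to those designs too, but their hypotheses must be checked directly.

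\begin{thebibliography}{99}\small

\bibitem[Ahfock et~al.(2021)]{apm}
Ahfock, D., Pyne, S., and McLachlan, G.~J. (2021). Data fusion using factor analysis and low-rank matrix completion. \emph{Statistics and Computing}, 31:58.

\bibitem[Anderson and Rubin(1956)]{ar}
Anderson, T.~W. and Rubin, H. (1956). Statistical inference in factor analysis. In \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}, volume~5, pages 111--150.

\bibitem[Bekker and ten Berge(1997)]{btb}
Bekker, P.~A. and ten Berge, J.~M.~F. (1997). Generic global identification in factor analysis. \emph{Linear Algebra and its Applications}, 264:255--263.

\bibitem[Bishop and Yu(2014)]{by}
Bishop, W.~E. and Yu, B.~M. (2014). Deterministic symmetric positive semidefinite matrix completion. In \emph{Advances in Neural Information Processing Systems}, volume~27.

\bibitem[Bochnak et~al.(1998)]{bcr}
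Bochnak, J., Coste, M., and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

\bibitem[Connelly and Whiteley(2010)]{cw}
Connelly, R. and Whiteley, W. (2010). Global rigidity: the effect of coning. \emph{Discrete \& Computational Geometry}, 43:717--735.

\bibitem[Jennrich(1974)]{jennrich}
Jennrich, R.~I. (1974). Simplified formulae for standard errors in maximum-likelihood factor analysis. \emph{British Journal of Mathematical and Statistical Psychology}, 27:122--131.

\bibitem[Lov\'asz et~al.(1989)]{lss}
Lov\'asz, L., Saks, M., and Schrijver, A. (1989). Orthogonal representations and connectivity of graphs. \emph{Linear Algebra and its Applications}, 114/115:439--454.

\bibitem[Shapiro(1983)]{shapiro}
Shapiro, A. (1983). Asymptotic distribution theory in the analysis of covariance structures (a unified approach). \emph{South African Statistical Journal}, 17:33--81.

\bibitem[Silvey(1959)]{silvey}
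Silvey, S.~D. (1959). The Lagrangian multiplier test. \emph{Annals of Mathematical Statistics}, 30:389--407.

\bibitem[Singer and Cucuringu(2010)]{sc}
Singer, A. and Cucuringu, M. (2010). Uniqueness of low-rank matrix completion by rigidity theory. \emph{SIAM Journal on Matrix Analysis and Applications}, 31:1621--1641.

\bibitem[Vinci(2024)]{vinci}
Vinci, G. (2024). Linked factor analysis. arXiv:2401.02953.

\end{thebibliography}

\newpage
\begin{center}{\Large\bfseries Appendix}\end{center}
\appendix

\section{Proofs of Main Results}\label{app}

\subsection{Linkage}
We prove the results of Section~\ref{sec:link}.

\begin{proof}[Proof of Lemma~\ref{lem:link}]
Choose $u\ne0$ with $\Lambda_{V_k}^\T u=\tilde\Lambda_{V_k}^\T u=0$. By general position, $u$ has more than $q$ nonzero entries. Let $B\subset V_k$ index $q$ of them. The matrix
\[
\Lambda_{V_k}\Lambda_{V_k}^\T-\tilde\Lambda_{V_k}\tilde\Lambda_{V_k}^\T
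\]
is diagonal and annihilates $u$, so it vanishes on $B\times B$. Hence $R=\Lambda_B^{-1}\tilde\Lambda_B$ is orthogonal. After replacing $\tilde\Lambda$ by $\tilde\Lambda R^\T$, we have $\tilde\Lambda_B=\Lambda_B$.

Whenever the two matrices agree on a set $C\subseteq V_l$ of $q$ rows, they agree on all of $V_l$. Indeed, matching gives $\Lambda_C\tilde\lambda_i=\Lambda_C\lambda_i$ for $i\in V_l\setminus C$, and $\Lambda_C$ is invertible. They therefore agree on $V_k$ and, by $q$-linkage, on every set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:link}]
(i) More than $2q$ vectors in $\mathbb{R}^{2q}$ are linearly dependent. By Lemma~\ref{lem:link}, every matrix in general position is identified, and these matrices form an open set.

(ii) For each $i$, choose $k$ attaining the maximum in Equation~\eqref{eq:N} and put $C_i=V_k\cap\{1,\ldots,i-1\}$, so that $|C_i|=m_i-1$. Let $\Lambda$ be in general position but not identified, and let $\tilde\Lambda$ match it without being a rotation of it. By the QR decomposition, we may rotate $\tilde\Lambda$ so that $\tilde\Lambda_{ij}=0$ for $j>i$. The pair $(\Lambda,\tilde\Lambda)$ then lies in a fixed vector space $E$ of dimension
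\[
2dq-q(q-1)/2=dq+\kappa-d,
\]
and it solves the $N-d$ equations
\begin{equation}\label{eq:system}
\lambda_j^\T\lambda_i-\tilde\lambda_j^\T\tilde\lambda_i=0,\qquad j\in C_i,\quad 1\le i\le d.
\end{equation}
Group the equations by $i$ and the coordinates of $E$ by row. The $i$-th group of equations involves only rows $1,\ldots,i$, so the Jacobian is block triangular. For $i\ge q$, its $i$-th diagonal block is $[\Lambda_{C_i},-\tilde\Lambda_{C_i}]$, whose rows are independent by Lemma~\ref{lem:link}. For $i<q$, the diagonal block contains the columns of $\Lambda_{C_i}$, whose rows are independent because $|C_i|<q$. Thus the Jacobian has full row rank at $(\Lambda,\tilde\Lambda)$.

The solutions of Equation~\eqref{eq:system} in $E$ at which the Jacobian has full row rank form a smooth manifold, possibly empty, of dimension $dq+\kappa-N<dq$. Its image under $(\Lambda,\tilde\Lambda)\mapsto\Lambda$ is a null set in $\mathbb{R}^{d\times q}$. Since almost every matrix is in general position, the set $\mathcal{N}$ of matrices that are not identified is null.

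It remains to see that the closure of $\mathcal{N}$ is null. The set $\mathcal{N}$ is the projection of the semialgebraic set of matching pairs with $\tilde\Lambda\tilde\Lambda^\T\ne\Lambda\Lambda^\T$. By the Tarski--Seidenberg theorem \citep[Theorem~2.2.1]{bcr}, such a projection is again semialgebraic, that is, a finite union of sets each defined by finitely many polynomial equations and strict inequalities. A nonempty null set is not open, so each nonempty piece satisfies a nontrivial equation. Hence $\mathcal{N}$ lies in the zero set of a nonzero polynomial, which is closed and null.

(iii) Order the sets so that each one after the first shares at least $q+1$ variables with an earlier one, and number the variables in order of first appearance. Then $m_i\ge\min(i,q+2)$, and so
\[
N\ge d(q+2)-\tfrac12(q+1)(q+2)=\kappa+d-2q-1>\kappa.\qedhere
\]
\end{proof}

\subsection{Statistical properties of the LINFA MLE}
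We prove the results of Section~\ref{sec:stat}. Write $D=\Lambda_0^\T\Psi_0^{-1}\Lambda_0$. Call $\theta$ \emph{normalized} if $\Lambda^\T\Psi^{-1}\Lambda$ is diagonal with nonincreasing diagonal entries and $\Lambda_{jj}\ge0$ for $j\le q$. Every point of $\Pbar$ is normalized.

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Let $\theta$ be normalized with $\sigma(\theta)=\sigma(\theta_0)$. Since $\Lambda_0$ is identified, $\theta=(\Lambda_0R,\Psi_0)$ with $R$ orthogonal. The matrix $R^\T DR$ is diagonal and ordered, so it equals $D$. As the $D_{jj}$ are distinct, $R$ is diagonal with entries $\pm1$, and the sign conditions give $R=I_q$. This proves A1*.

For skew-symmetric $\Gamma$, the derivative of $\Lambda^\T\Psi^{-1}\Lambda$ in the direction $(\Lambda_0\Gamma,0)$ is $D\Gamma-\Gamma D$. Therefore
\begin{equation}\label{eq:skew}
G(\Lambda_0\Gamma,0)=\big((D_{ii}-D_{jj})\Gamma_{ij}\big)_{i<j},
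\end{equation}
and $G$ has full row rank. Now suppose that $\FI v+G^\T\mu=0$ and $Gv=0$. Then $v^\T\FI v=0$, so $Jv=0$. Writing $v=(H,\Delta)$ with $\Delta$ diagonal, this says that $H\Lambda_0^\T+\Lambda_0H^\T+\Delta$ vanishes on every block. The matrices $\Lambda_\pm=\Lambda_0\pm tH$ satisfy
\[
\Lambda_+\Lambda_+^\T-\Lambda_-\Lambda_-^\T=2t\,(H\Lambda_0^\T+\Lambda_0H^\T),
\]
so $\Lambda_-$ matches $\Lambda_+$. For small $t>0$, the matrix $\Lambda_+$ is identified, and the left side is zero. Hence $H\Lambda_0^\T+\Lambda_0H^\T=0$ and $\Delta=0$. Since $D$ is invertible, $\Lambda_0$ has rank $q$. Multiplying on the right by $\Lambda_0(\Lambda_0^\T\Lambda_0)^{-1}$ shows that $H=\Lambda_0\Gamma$ for some $\Gamma$, and substituting back gives $\Gamma+\Gamma^\T=0$. By Equation~\eqref{eq:skew}, $Gv=0$ forces $\Gamma=0$. Thus $v=0$, and $G^\T\mu=0$ gives $\mu=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
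Put $w_k=n_k/n$, $z=(s,w)$, and $z_0=(\sigma(\theta_0),p)$. By A2 and the central limit theorem, $z-z_0=O_p(n^{-1/2})$. We treat $z$ as a deterministic variable near $z_0$, where all $S^{(k)}$ are positive definite. Up to a term free of $\theta$, the negative log-likelihood divided by $n$ is
\[
F(\theta;z)=\frac12\sum_{k=1}^Kw_k\big(\tr Q_k-\log\det Q_k-|V_k|\big),\qquad
Q_k=(S^{(k)})^{1/2}\,\Sigma^{(k)}(\theta)^{-1}(S^{(k)})^{1/2}.
\]
Each bracket is the sum of $x-1-\log x$ over the eigenvalues $x$ of $Q_k$. This function is nonnegative and tends to zero only as $x\to1$. Also, $F(\theta_0;z)\to0$ as $z\to z_0$. Hence, for any sequences,
\begin{equation}\label{eq:fit}
z_\nu\to z_0\ \text{ and }\ F(\theta_\nu;z_\nu)\le F(\theta_0;z_\nu)
\quad\Longrightarrow\quad\sigma(\theta_\nu)\to\sigma(\theta_0).
\end{equation}
This applies when $\theta_\nu$ minimizes $F(\cdot\,;z_\nu)$ over the compact set $\Pbar$. By A1*, the only limit point of such a sequence is $\theta_0$. Thus all minimizers tend to $\theta_0$ as $z\to z_0$, which proves the theorem.
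\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Suppose that the bounds are strict. Near $\theta_0$, both $\Pb$ and $\Pbar$ are then defined by $g=0$ alone, and $g'$ has full row rank because $\AI$ is invertible. By the previous proof, for $z$ near $z_0$ every minimizer $\theta$ is near $\theta_0$. It therefore solves the Lagrange equations
\begin{equation}\label{eq:lagrange}
\sigma'(\theta)^\T W(\theta,w)\{\sigma(\theta)-s\}+g'(\theta)^\T\mu=0,\qquad g(\theta)=0,
\end{equation}
for some $\mu$. The first term is the gradient of $F$. It tends to zero as $z\to z_0$, and hence so does $\mu$. At $(\theta,\mu,z)=(\theta_0,0,z_0)$, the factors $\sigma(\theta)-s$ and $\mu$ vanish, so the linearization of Equation~\eqref{eq:lagrange} there is
\[
\AI\begin{bmatrix}{\rm d}\theta\\ {\rm d}\mu\end{bmatrix}
=\begin{bmatrix}J^\T W\,{\rm d}s\\0\end{bmatrix}.
\]
By the implicit function theorem, there is exactly one solution near $(\theta_0,0)$, and it is smooth in $z$. Thus, for $z$ near $z_0$, the minimizer is unique, lies in $\Pb$, and satisfies
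\begin{equation}\label{eq:linear}
\hat\theta-\theta_0=A\xi+O(\Vert z-z_0\Vert^2),\qquad \xi=J^\T W\{s-\sigma(\theta_0)\}.
\end{equation}
Fix a vector $v$, let $H_1,\ldots,H_K$ be the symmetric matrices stacked in $Jv$, and put $P_k=\Sigma^{(k)}(\theta_0)^{-1}$. Then $v^\T\xi$ is the sum over $k$ of $p_k/2$ times the centered average of the $n_k$ variables $X_r^{(k)\T}P_kH_kP_kX_r^{(k)}$. These Gaussian quadratic forms have variance $2\tr\{(P_kH_k)^2\}$. Hence $\sqrt n\,v^\T\xi$ is asymptotically normal with mean zero and variance
\[
\frac12\sum_kp_k\tr\{(P_kH_k)^2\}=v^\T\FI v.
\]
So $\sqrt n\,\xi\dto N(0,\FI)$. The remainder in Equation~\eqref{eq:linear} is $O_p(n^{-1})$, and Equation~\eqref{eq:clt} follows.

Conversely, suppose that a bound is attained. Then, for some $i$, one of the convex functions $-\Psi_{ii}$ and $\Vert\Lambda\Vert_F^2+\Psi_{ii}$ is maximized over $\Pbar$ at $\theta_0$. Its gradient $a$ at $\theta_0$ satisfies $a^\T(\hat\theta-\theta_0)\le0$ and $a^\T\theta_0\ne0$. Equation~\eqref{eq:clt} would force $a^\T\Omega a=0$, that is, $a^\T A\FI=0$. On the other hand, $g(t\theta_0)=0$ for all $t>0$, so $G\theta_0=0$. Thus $\AI$ maps $(\theta_0,0)$ to $(\FI\theta_0,0)$, and $\theta_0=A\FI\theta_0$. This gives $a^\T\theta_0=0$, a contradiction.
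\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
In view of Lemma~\ref{lem:info} and Theorems~\ref{thm:link}--\ref{thm:norm}, only the claim about unconstrained maximizers needs proof. Let $z_\nu\to z_0$, and let $\theta_\nu$ be any parameters with $F(\theta_\nu;z_\nu)\le F(\theta_0;z_\nu)$, rotated so as to be normalized. By Equation~\eqref{eq:fit}, $\sigma(\theta_\nu)\to\sigma(\theta_0)$. Since $\Vert\lambda_i\Vert^2+\Psi_{ii}=\Sigma_{ii}$, the sequence $\theta_\nu$ is bounded. Any limit point has $\Psi=\Psi_0$, because $\Lambda_0$ is identified. It is therefore normalized, and it equals $\theta_0$ by the first paragraph of the proof of Lemma~\ref{lem:info}. Hence $\theta_\nu\to\theta_0$, and $\theta_\nu\in\Pb$ for large $\nu$.

Consequently, for $z$ near $z_0$, every parameter at least as likely as $\theta_0$ has a rotation in $\Pb$. The likelihood is invariant under rotations and has the unique maximizer $\hat\theta$ on $\Pb$, so the claim follows.
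\end{proof}

\end{document}
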